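\documentclass[a4paper,12pt,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{myrem}{Remark}
\newtheorem{myex}{Example}

\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pue}{p_{\mathrm{ue}}}
\newcommand{\per}{p_{\mathrm{er}}}
\newcommand{\ebic}{\epsilon_{\mathrm{bic}}}

\begin{document}
\sloppy

\title{Generalized Polar Codes with General Erasure Decoders: Noiseless Outputs Break the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a binary memoryless symmetric channel with a finite output alphabet, and let $\delta$ be the probability that its output determines its input. For generalized polar (GP) codes of blocklength $N$ and rate $\delta<R<I(W)$ under successive cancellation decoding with erasure, Nasser gave the lower bound $2^{-N^{1/2+o(1)}}$ on the undetected-error probability $\pue$ when the erasure probability is bounded away from $1$. We solve the same problem with no restriction on the decoder. If $\delta=0$, the square-root bound holds for every decoder. If $\delta>0$, the optimal value of $\log_2(1/\pue)$ is instead $N2^{-(Q^{-1}(\delta)-Q^{-1}(R)+o(1))\sqrt{\log_2N}}$, where $Q$ is the Gaussian tail function. Most of this gain is available at low complexity: for $\delta>0$, every fixed $0<\beta<\frac12$ and large $N$, there exist a GP code of rate at least $R$ and a decoder of complexity $O(N\log N)$ with erasure probability at most $2^{-N^{\beta}}$ and $\pue\leq 2^{-N^{2\beta}}$.
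\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} reach the capacity $I(W)$ of any binary memoryless symmetric (BMS) channel $W$ with $O(N\log N)$ operations per block of length $N=2^n$. Reed--Muller codes also reach capacity under maximum likelihood (ML) decoding, as was shown for erasure channels in \cite{Kudekar} and for all BMS channels in \cite{AbbeSandon}. Both families are spanned by columns of the same Kronecker power. An arbitrary choice of columns gives a \emph{generalized polar (GP) code}.

At a fixed rate, a GP code has minimum distance at most $N^{1/2+o(1)}$. The error probability $2^{-N^{1/2+o(1)}}$ of polar codes \cite{ArikanTelatar} reflects this, and its dependence on the rate was found by Hassani et al.\ \cite{HasUrb}. One may hope to do better by letting the receiver refuse to decide, as in the work of Forney \cite{Forney}. Wrong decisions, whose probability is $\pue$, can then be exchanged for refusals, whose probability is $\per$.

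Nasser \cite{Nasser} examined this exchange for GP codes under successive cancellation decoders with erasure (SCE), which compare the log-likelihood ratio of each information bit with a threshold. Let $\delta=I_0^{\mathrm{GP}}(W)$ be the probability that the output of $W$ determines the input. Theorem 1 of \cite{Nasser} states that rates below $\delta$ are achievable with $\pue=0$, while for $\delta<R<I(W)$ one has $\pue\geq 2^{-N^{1/2+o(1)}}$ whenever $\per$ is bounded away from $1$. That paper closes by asking for a rate-dependent estimate of the trade-off. More recent work on error detection with polar codes deals with short blocks \cite{SauterShort} and with computing or approximating Forney's test \cite{Yuan,SauterGSCL}. Upper bounds for general linear codes appear in \cite{Hof}. We know of no earlier scheme based on GP codes that passes the square-root barrier at a rate above $\delta$.

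Here we keep the codes of \cite{Nasser}, allow all decoders, and give matching rate-dependent bounds for BMS channels with finite output alphabets. The barrier survives when $\delta=0$. When $0<\delta<R<I(W)$, the best value of $\log_2\log_2(1/\pue)$ is
$$n-\big(Q^{-1}(\delta)-Q^{-1}(R)\big)\sqrt n+o(\sqrt n),$$
whose leading term is twice the one in \cite{Nasser}. For such channels we also show that successive cancellation, followed by tests of linear complexity, brings the leading term arbitrarily close to $n$. The reason for the gain is that a competing codeword must agree with the transmitted one at every noiseless position. What matters is therefore the minimum distance of a randomly shortened code. We show that this distance can be $N^{1-o(1)}$, and that the receiver can quickly certify a lower bound on it.

Several of our tools come from elsewhere. Random shortening was used by Chen et al.\ \cite{Chen} to obtain codes of small bias. Lemma \ref{lemMargin} is a variant of the bound of Tillich and Z\'emor \cite{TZ}, which we derive from Talagrand's inequality. The counting argument in Lemma \ref{lemHit} is that of Kaufman, Lovett and Porat \cite{KLP}, extended to large degrees in \cite{ASW}. Weight constraints on groups of index coordinates also define the tensor Reed--Muller codes of \cite{Tensor}.

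\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, $|x|$ for the Hamming weight of $x$, and $x_J$ for the restriction of $x$ to $J$. A \emph{$q$-random} subset of a finite set contains each element independently with probability $q$. The tail function of the standard Gaussian distribution is $Q$. As usual for polar codes, arithmetic operations and memory accesses have unit cost.

\subsection{Channels and erasure schemes}

Throughout, $W$ is a fixed BMS channel with a finite output alphabet and $0<I(W)<1$. Up to equivalence,
$$W=\sum_{i=1}^l p_i\cdot\BSC(\epsilon_i),\qquad 0\leq\epsilon_1<\ldots<\epsilon_l\leq\tfrac12,\qquad p_i>0.$$
That is, the output is a pair $(i,y)$, where $i$ is drawn with probability $p_i$ and $y$ is the input flipped with probability $\epsilon_i$. We have $\delta=p_1$ if $\epsilon_1=0$, and $\delta=0$ otherwise. As in \cite{Nasser}, $\ebic$ is the smallest nonzero $\epsilon_i$.

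In a block, $S$ denotes the set of positions at which $\BSC(0)$ was used. This set is $\delta$-random, independent of the input, and known to the receiver.

The transmitted codeword is uniformly distributed. A \emph{decoder} is any rule, possibly randomized, which returns a codeword or an erasure. It erases with probability $\per$ and returns a wrong codeword with probability $\pue$.

\subsection{GP codes and Reed--Muller codes}

Index the rows and columns of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]^{\otimes n}$ by $\F^n$. Column $s$ is the function
$$g_s(z)=\prod_{i:\,s_i=0}(1\oplus z_i),\qquad z\in\F^n,$$
of weight $2^{|s|}$. The columns are linearly independent. For $\cI\subset\F^n$, let $\cC(\cI)$ be the span of $\{g_s:s\in\cI\}$. A GP code with information set $\cI$ is a coset of $\cC(\cI)$, and its rate is $|\cI|/N$.

\begin{mydef}
The \emph{shortened distance} $d_\cI(S)$ is the least weight of a nonzero word of $\cC(\cI)$ that vanishes on $S$. It is infinite if there is no such word.
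\end{mydef}

Let $\cR(n,a)=\cC(\{s:|s|\geq a\})$. This is the Reed--Muller code of order $n-a$. Its minimum distance is $2^a$, and its dual consists of the polynomials of degree less than $a$. For a word $x$ and a linear map $\pi:\F^n\to\F^k$, define the word $\pi_*x$ on $\F^k$ by
$$(\pi_*x)(v)=\bigoplus_{z:\,\pi(z)=v}x(z).$$
We need three elementary facts.
\begin{itemize}
\item[(F1)] If $(2a-n)/\sqrt n\to u$, then the rate of $\cR(n,a)$ tends to $Q(u)$. This is the central limit theorem.
\item[(F2)] If $|s_J|\geq a$ for all $s\in\cI$, then fixing the coordinates of $z$ outside $J$ turns every word of $\cC(\cI)$ into a word of $\cR(|J|,a)$. Indeed, $g_s$ becomes $g_{s_J}$ or $0$.
\item[(F3)] If $x\in\cR(n,a)$ and $k\geq a$, then $\pi_*x\in\cR(k,a)$. Indeed, for $\deg f<a$ the inner product of $\pi_*x$ with $f$ equals that of $x$ with $f\circ\pi$, which is zero.
\end{itemize}
Note also that a uniformly random linear map $\pi:\F^n\to\F^k$ identifies two given distinct points with probability $2^{-k}$.

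\subsection{Results from the literature}

Besides the Chernoff and Hoeffding bounds, we use the following. Here $V$ is a BMS channel, $V^s$ is the synthetic channel attached to column $s$, and $Z$ is the Bhattacharyya parameter.
\begin{itemize}
\item[(R1)] If a sequence of Reed--Muller codes has length tending to infinity and rate tending to a limit below $I(V)$, then its ML block error probability on $V$ tends to $0$ \cite[Theorem 1]{AbbeSandon}.
\item[(R2)] For $0<\beta<\frac12$, the fraction of indices with $Z(V^s)\leq2^{-N^\beta}$ tends to $I(V)$ \cite{ArikanTelatar}. Successive cancellation decodes $\cC(\cI)$ on $V$ in $O(N\log N)$ operations, with error probability at most $\sum_{s\in\cI}Z(V^s)$ \cite{Arikan}. If $V$ is degraded from $W$, then $Z(W^s)\leq Z(V^s)$ for every $s$ \cite{Korada}.
\item[(R3)] Let $\xi$ be a random vector with independent, finitely valued coordinates, and let $G$ be a nonempty set of its outcomes. Put
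$$d_{\mathrm T}(\xi,G)=\max_{\omega\geq0,\ \|\omega\|_2=1}\ \min_{\zeta\in G}\sum_{z:\,\xi_z\neq\zeta_z}\omega_z .$$
Then $\PP(\xi\in G)\,\PP(d_{\mathrm T}(\xi,G)\geq u)\leq e^{-u^2/4}$ for all $u\geq0$ \cite[Section 4.1]{Talagrand}.
\end{itemize}

\section{Erasure schemes with general decoders}

\begin{mydef}
For $0<R<1$, let $A_n(R)=\frac n2+\frac{\sqrt n}{2}Q^{-1}(R)$. For $\delta<R<1$, let
$$E_n(W,R)=\begin{cases}n-\big(Q^{-1}(\delta)-Q^{-1}(R)\big)\sqrt n&\text{if }\delta>0,\\ A_n(R)&\text{if }\delta=0.\end{cases}$$
We abbreviate these quantities to $A_n$ and $E_n$.
\end{mydef}

Our first theorem identifies $E_n$ and $A_n$, up to $o(\sqrt n)$, as the optimal double exponents of $\pue$ and $\per+\pue$. It also shows that a single scheme attains both.

\begin{mythe}
\label{theExact}
Let $W$ be a BMS channel with a finite output alphabet, let $\delta<R<I(W)$, and let $\alpha,\gamma>0$. For all sufficiently large $n$:
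\begin{itemize}
\item There exist a GP code of blocklength $2^n$ and rate at least $R$, and a decoder, such that
$$\per\leq2^{-2^{A_n-\gamma\sqrt n}}\quad\text{and}\quad\pue\leq2^{-2^{E_n-\gamma\sqrt n}}.$$
\item Every GP code of blocklength $2^n$ and rate at least $R$, with every decoder, satisfies
\begin{equation}
\per+\pue\geq2^{-2^{A_n+\gamma\sqrt n}}
\label{eqTotal}
\end{equation}
and
\begin{equation}
\per\leq1-\alpha\quad\Longrightarrow\quad\pue\geq2^{-2^{E_n+\gamma\sqrt n}}.
\label{eqUndet}
\end{equation}
\end{itemize}
\end{mythe}

The decoder in Theorem \ref{theExact} uses exhaustive search. The second theorem comes close to its performance with the same order of complexity as an SCE decoder.

\begin{mythe}
\label{theFast}
Let $W$ be a BMS channel with a finite output alphabet, let $0<\delta<R<I(W)$, and fix $0<\beta<\frac12$. For all sufficiently large $n$, there exist a GP code of blocklength $N=2^n$ and rate at least $R$, and a decoder of complexity $O(N\log N)$, such that
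$$\per\leq2^{-N^{\beta}}\quad\text{and}\quad\pue\leq2^{-N^{2\beta}}.$$
\end{mythe}

We begin with the lower bounds. We then show that distant codewords are unlikely to cause confusion, which reduces both constructions to the study of $d_\cI(S)$.

\subsection{Lower bounds for all decoders}

\begin{mylem}
\label{lemPost}
For every GP code with information set $\cI$, every decoder and every $w\geq1$,
$$\pue\geq\tfrac12\,\ebic^{\,w}\big(\PP(d_\cI(S)\leq w)-\per\big).$$
\end{mylem}
\begin{proof}
Consider a channel output for which some nonzero $c\in\cC(\cI)$ of weight at most $w$ vanishes on $S$. At each position of $\supp c$, the crossover probability lies in $[\ebic,\frac12]$. Hence, for every codeword $v$, the likelihood of the codeword $v\oplus c$ is at least $\ebic^{\,w}$ times that of $v$. The posterior probability of $v$ is thus at most $1/(1+\ebic^{\,w})\leq1-\frac12\ebic^{\,w}$, so any decision made on this output is wrong with conditional probability at least $\frac12\ebic^{\,w}$. The probability of receiving such an output and not erasing is at least $\PP(d_\cI(S)\leq w)-\per$.
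\end{proof}

\begin{myprop}
\label{propConverse}
Let $0<R<1$ and $\alpha,\gamma>0$. For large $n$, every GP code of rate at least $R$ and every decoder satisfy \eqref{eqTotal}. If $R>\delta$, they also satisfy \eqref{eqUndet}.
\end{myprop}
\begin{proof}
Let $a$ be the least integer for which $\cR(n,a)$ has rate less than $R$. By (F1), $a=A_n+o(\sqrt n)$. Since $|\cI|\geq RN$, some $s\in\cI$ has $|s|<a$. The set $S$ misses $\supp g_s$ with probability at least $(1-\delta)^{2^a}$, so Lemma \ref{lemPost} gives
$$\per+\pue\geq\tfrac12\big((1-\delta)\ebic\big)^{2^a}.$$
This proves \eqref{eqTotal}. If $\delta=0$, then $d_\cI(S)\leq2^a$ always holds, and the lemma gives \eqref{eqUndet} as well.

Now let $0<\delta<R$, and put $\kappa_0=Q^{-1}(\delta)-Q^{-1}(R)>0$. Fix $\kappa>0$ with $\kappa_0-\gamma<\kappa<\kappa_0$. Then
$$Q\big(Q^{-1}(R)+\kappa\big)=\delta+2\theta\quad\text{for some }\theta>0.$$
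Let $J$ be a $(\kappa/\sqrt n)$-random subset of $[n]$. Given $J$, draw $s$ uniformly subject to $s_J=0$, and let $\rho(J)=\PP(s\in\cI\mid J)$.

Unconditionally, the bits of $s$ are independent with mean $\frac12(1-\kappa/\sqrt n)$, so the probability of an index decreases with its weight. The set $\{s:|s|\geq a\}$ therefore consists of the least likely indices, and it is smaller than $\cI$. By the central limit theorem,
$$\EE\,\rho(J)=\PP(s\in\cI)\geq\PP(|s|\geq a)\longrightarrow\delta+2\theta .$$
By Chebyshev's inequality, $\big||J|-\kappa\sqrt n\big|\leq n^{1/3}$ with probability tending to $1$. For large $n$ we can thus fix a set $J$ which satisfies this inequality and has $\rho(J)\geq\delta+\theta$.

Let $\Gamma=\{z:z_J=0\}$ and $w=|\Gamma|=2^{n-|J|}$. The columns $g_s$ with $s\in\cI$ and $s_J=0$ are supported in $\Gamma$, and they span a space of dimension at least $(\delta+\theta)w$. With probability $1-o(1)$ we have $|S\cap\Gamma|<(\delta+\theta)w$. In that case a nonzero word of this space vanishes on $S$, so $d_\cI(S)\leq w$. If $\per\leq1-\alpha$, Lemma \ref{lemPost} now gives $\pue\geq\frac\alpha4\ebic^{\,w}$ for large $n$. Since $\log_2w\leq n-\kappa\sqrt n+n^{1/3}$, we obtain \eqref{eqUndet}. All the estimates are uniform in the code and the decoder.
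\end{proof}

\subsection{Confusion with distant codewords}

For $0<\sigma<1$, let $W_\sigma$ be the channel which, on input $x$, acts as $W$ with probability $1-\sigma$ and outputs $(1,x\oplus1)$ with probability $\sigma$. It is a BMS channel with crossover probabilities $\epsilon_1',\epsilon_2,\ldots,\epsilon_l$, where
$$\epsilon_1'=\frac{(1-\sigma)p_1\epsilon_1+\sigma}{(1-\sigma)p_1+\sigma}>0.$$
Call $\sigma$ \emph{admissible} if $\epsilon_1'<\frac12$ and $\epsilon_1'<\epsilon_i$ for all $i\geq2$. Every small enough $\sigma$ is admissible, and $I(W_\sigma)\to I(W)$ as $\sigma\to0$. For admissible $\sigma$, the channel $W_\sigma$ is degraded from $W$. To see this, replace the output of $W$ with probability $\sigma$ by $(1,\text{a fair bit})$, and then add noise to the first component to raise its crossover probability to $\epsilon_1'$.

For admissible $\sigma$, define
$$\lambda_1=1,\qquad\lambda_i=\frac{\ln((1-\epsilon_i)/\epsilon_i)}{\ln((1-\epsilon_1')/\epsilon_1')}\in[0,1]\quad(i\geq2).$$
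Given the output $(i_z,y_z)_z$, the \emph{score} of a word $v$ is
$$\Psi(v)=\sum_z\lambda_{i_z}(-1)^{y_z\oplus v(z)}.$$
Maximizing the score is ML decoding for $W_\sigma$.

Suppose that $x$ is sent over $W$. The variables $\xi_z=\lambda_{i_z}(-1)^{y_z\oplus x(z)}\in[-1,1]$ are i.i.d., and their law does not depend on $x$. With $\xi(c)=\sum_{z\in\supp c}\xi_z$, we have
\begin{equation}
\Psi(x)=\sum_z\xi_z,\qquad\Psi(x\oplus c)=\Psi(x)-2\xi(c).
\label{eqScore}
\end{equation}
In the special case $W=\BEC(1-\delta)$, the number $\xi(c)$ counts the ones of $c$ in $S$.

\begin{mylem}
\label{lemMargin}
Let $\sigma$ be admissible, and let $\cC$ be a linear code whose ML block error probability on $W_\sigma$ is at most $\sigma/4$. Then, on $W$ and for every $w\geq1$,
$$\PP\Big(\exists c\in\cC:\ |c|\geq w,\ \xi(c)\leq\tfrac\sigma4|c|\Big)\leq2e^{-\sigma^2w/256}.$$
\end{mylem}
\begin{proof}
Let $G$ be the set of outcomes $\zeta$ of $\xi$ such that $\zeta(c)>\frac\sigma2|c|$ for all nonzero $c\in\cC$. Obtain $\xi'$ from $\xi$ by replacing each coordinate with $-1$, independently with probability $\sigma$. Then $\xi'$ has the law that $\xi$ would have on $W_\sigma$.

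If $\xi\notin G$, choose a nonzero $c\in\cC$ with $\xi(c)\leq\frac\sigma2|c|$. Then
$$\EE[\xi'(c)\mid\xi]=(1-\sigma)\xi(c)-\sigma|c|\leq-\tfrac\sigma2|c|.$$
As $\xi'(c)\geq-|c|$, it follows that $\PP(\xi'(c)<0\mid\xi)\geq\sigma/2$. By \eqref{eqScore}, the event $\xi'(c)<0$ forces an ML error on $W_\sigma$. Therefore $\frac\sigma2\PP(\xi\notin G)\leq\frac\sigma4$, that is, $\PP(\xi\in G)\geq\frac12$.

Suppose now that $c\in\cC$ has $|c|\geq w$ and $\xi(c)\leq\frac\sigma4|c|$. Every $\zeta\in G$ differs from $\xi$ in more than $\sigma|c|/8$ positions of $\supp c$. Taking $\omega_z=|c|^{-1/2}$ on $\supp c$ and $\omega_z=0$ elsewhere shows that $d_{\mathrm T}(\xi,G)\geq\sigma\sqrt w/8$. The bound follows from (R3).
\end{proof}

\subsection{A code with optimal shortened distance}

Fix $0<R<1$, put $m=\lceil n^{1/3}\rceil$, and define
\begin{equation}
\cI=\big\{s\in\F^n:\ |s|\geq a,\ |s_{[m]}|\geq m/3\big\},
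\label{eqCode}
\end{equation}
where $a$ is the largest integer for which $|\cI|\geq RN$. The second condition excludes a vanishing fraction of all indices. Hence $a=A_n+o(\sqrt n)$, and the rate of $\cR(n,a)\supset\cC(\cI)$ tends to $R$. The purpose of this condition is to force every codeword of small weight into a small set with a short description.

\begin{myprop}
\label{propShort}
Let $0<\delta<R<1$ and $\kappa>Q^{-1}(\delta)-Q^{-1}(R)$. Put $k=n-\lceil\kappa\sqrt n\rceil$ and $D=2^{k-2m}$. There is a constant $\theta>0$ such that, for large $n$, the set \eqref{eqCode} satisfies
$$\PP(d_\cI(S)\leq D)\leq Ne^{-\theta2^a}.$$
\end{myprop}
\begin{proof}
We have $(2a-k)/\sqrt k\to Q^{-1}(R)+\kappa$, so by (F1) the rate of $\cR(k,a)$ tends to a limit below $\delta$. By (R1), Lemma \ref{lemMargin} applies to this code on $\BEC(1-\delta)$, for some fixed $\sigma>0$ and all large $n$. Consequently, for a $\delta$-random set $S'\subset\F^k$ and $w\geq2$, the event
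\begin{equation}
\exists x'\in\cR(k,a):\quad|x'|\geq w/2,\quad|S'\cap\supp x'|\leq\tfrac\sigma4|x'|
\label{eqBad}
\end{equation}
has probability at most $2e^{-\sigma^2w/512}$.

Fix an integer $w$ with $2^a\leq w\leq D$. A \emph{fiber} is a set of $2^m$ positions obtained by fixing the coordinates outside $[m]$. Let $\mathcal T_w$ be the family of nonempty unions of at most $w2^{-m/3}$ fibers. Then
$$|\mathcal T_w|\leq2^{nw2^{-m/3}},\qquad|T|\leq w2^m\leq2^{k-m}\quad\text{for }T\in\mathcal T_w.$$
By (F2), a codeword has at least $2^{m/3}$ ones in each fiber on which it is nonzero. So every codeword of weight $w$ is supported in a member of $\mathcal T_w$.

Consider a pair $(T,\pi)$, where $T\in\mathcal T_w$ and $\pi:\F^n\to\F^k$ is linear. Call $z\in T$ \emph{isolated} if no other point of $T$ has the same image under $\pi$. Define $S_{T,\pi}\subset\F^k$ as follows. For isolated $z$, include $\pi(z)$ exactly when $z\in S$. Include each remaining point of $\F^k$ with probability $\delta$, using new independent coins. For each fixed pair, $S_{T,\pi}$ is a $\delta$-random set.

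Suppose that a codeword $x$ of weight $w$ vanishes on $S$, and choose $T\in\mathcal T_w$ containing its support. Under a uniformly random $\pi$, a given point of $T$ fails to be isolated with probability at most $|T|2^{-k}\leq2^{-m}$. Hence there is a map $\pi$ for which at most $w2^{-m}$ points of $\supp x$ are not isolated. Put $x'=\pi_*x$, which lies in $\cR(k,a)$ by (F3). The isolated points of $\supp x$ give distinct ones of $x'$, and none of these lies in $S_{T,\pi}$. Every other one of $x'$ is the image of a non-isolated point of $\supp x$. For large $n$, therefore,
$$|x'|\geq w/2,\qquad|S_{T,\pi}\cap\supp x'|\leq w2^{-m}\leq\tfrac\sigma4|x'|.$$
Thus \eqref{eqBad} holds with $S'=S_{T,\pi}$.

There are at most $2^{n^2}$ maps $\pi$. By a union bound over the pairs $(T,\pi)$, the probability that some codeword of weight $w$ vanishes on $S$ is at most
$$2^{nw2^{-m/3}+n^2}\cdot2e^{-\sigma^2w/512}\leq e^{-\sigma^2w/1024}.$$
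The last inequality holds for large $n$, uniformly in $w\geq2^a$, because $n2^{-m/3}\to0$ and $n^22^{-a}\to0$. Summing over $w$ gives the result with $\theta=\sigma^2/1024$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theExact}]
The second part is contained in Proposition \ref{propConverse}. For the first part, use the code \eqref{eqCode}, and choose an admissible $\sigma$ with $I(W_\sigma)>R$. By (R1), Lemma \ref{lemMargin} applies to $\cR(n,a)$ on $W$ for large $n$.

If $\delta=0$, the decoder returns a codeword of maximal score and never erases. By \eqref{eqScore}, an error requires a nonzero codeword $c$ with $\xi(c)\leq0$. Since $|c|\geq2^a$, we get $\pue\leq2e^{-\sigma^22^a/256}$, which suffices.

If $\delta>0$, take $\kappa=Q^{-1}(\delta)-Q^{-1}(R)+\gamma/2$ and let $D$ be as in Proposition \ref{propShort}. The decoder erases if $d_\cI(S)\leq D$. Otherwise it maximizes the score over the codewords that agree with the received bits on $S$. Proposition \ref{propShort} gives the required bound on $\per$. If $x$ is sent and $x\oplus c\neq x$ is returned, then $c$ vanishes on $S$, so $|c|>D$. Also $\xi(c)\leq0$. Hence $\pue\leq2e^{-\sigma^2D/256}$, and it remains to note that $\log_2D=E_n-\frac\gamma2\sqrt n-o(\sqrt n)$.
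\end{proof}

\begin{myex}
Let $W=0.1\cdot\BSC(0)+0.9\cdot\BSC(0.05)$, so that $\delta=0.1$ and $I(W)\approx0.74$. At rate $\frac12$, the optimal value of $\log_2(1/\pue)$ is $N2^{-(\kappa_0+o(1))\sqrt n}$, where $\kappa_0=Q^{-1}(0.1)\approx1.28$.
\end{myex}

\begin{myrem}
For $0<R<\delta$, take a Reed--Muller code of rate $R+o(1)$ and erase unless exactly one codeword agrees with the received bits on $S$. Then $\pue=0$, and Lemma \ref{lemMargin} on $\BEC(1-\delta)$ gives $\per\leq2^{-2^{A_n-o(\sqrt n)}}$, which matches \eqref{eqTotal}. This case can also be read off from \cite{Kudekar} and \cite{TZ}.
\end{myrem}

\subsection{Certifying the shortened distance in linear time}

For Theorem \ref{theFast}, the computation of $d_\cI(S)$ is replaced by the following one-sided test.

\begin{myprop}
\label{propCert}
Let $\delta>0$ and fix $0<\eta\leq\frac1{20}$. For large $n$, there exist a set $\mathcal B\subset\F^n$ of size $(1-o(1))N$ and a deterministic test of complexity $O(N)$, whose input is a set $S\subset\F^n$, such that:
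\begin{itemize}
\item Every accepted set $S$ satisfies $d_{\mathcal B}(S)\geq N^{1-6\eta}$.
\item A $\delta$-random set is rejected with probability at most $2^{-N^{1/2-3\eta}}$.
\end{itemize}
\end{myprop}

We prove this after two lemmas. In this subsection $m$ denotes an arbitrary large integer. Write $\cR_m=\cR(m,\lceil(\frac12-\eta)m\rceil)$, and call a word of $\cR_m$ \emph{light} if it is nonzero and has weight at most $2^{(1-4\eta)m}$.

\begin{mylem}
\label{lemHit}
Let $m$ be large enough in terms of $\eta$, and let $P$ be a $q$-random subset of $\F^m$ with $q\geq2^{-\eta^2m/2}$. With probability at least $1-\exp(-2^{m/4})$, every light word of $\cR_m$ has at least $2^{(1/2-2\eta)m}$ ones in $P$.
\end{mylem}
\begin{proof}
Let $a=\lceil(\frac12-\eta)m\rceil$ and $2^a\leq w\leq2^{(1-4\eta)m}$. Put $k=\lceil\log_2w\rceil+2$. For large $m$ we have $a\leq k\leq m$ and $a-\frac k2\geq\eta m-\frac32\geq\eta m/\sqrt2$. Hoeffding's inequality gives
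$$\dim\cR(k,a)\leq2^ke^{-2(a-k/2)^2/k}\leq8we^{-\eta^2m}.$$

Let $x\in\cR_m$ have weight $w$. For a fixed $z$ and a uniformly random linear map $\pi:\F^m\to\F^k$, the bit $(\pi_*x)(\pi(z))$ differs from $x(z)$ with probability at most $w2^{-k}\leq\frac14$. A majority vote over $8m$ independent maps is therefore wrong or tied at $z$ with probability at most $e^{-m}$. Since $2^me^{-m}<1$, some choice of the maps recovers $x$ at every point. By (F3), $x$ can thus be specified by $8m$ linear maps and $8m$ words of $\cR(k,a)$. The number of words of weight $w$ is at most
$$2^{8m(m^2+8we^{-\eta^2m})}\leq e^{qw/16}$$
for large $m$, where we used $q\geq2^{-\eta^2m/2}$ and $qw\geq2^{(1/2-\eta-\eta^2/2)m}$.

By the Chernoff bound, a given word of weight $w$ has fewer than $qw/2$ ones in $P$ with probability at most $e^{-qw/8}$. This happens for some light word with probability at most $2^m\exp(-q2^a/16)\leq\exp(-2^{m/4})$. Finally, $qw/2\geq2^{(1/2-2\eta)m}$ for large $m$.
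\end{proof}

Define the following constants, which depend only on $\eta$:
$$b=\lceil\eta^{-3}\rceil,\qquad L=2^b+4,\qquad h=\lceil2L\eta^{-3}\rceil,\qquad\Delta=2^{(1-4\eta)b}.$$
Given $n$, put
$$t=\Big\lfloor\frac{(1-\eta)n}{hb}\Big\rfloor,\qquad t_0=\lceil\eta t\rceil,\qquad\nu=tb,\qquad n_j=n-(h-j)\nu\quad(0\leq j\leq h).$$
Since $n_0\geq\eta n$ and $\nu\leq n/h$, we have
\begin{equation}
L\nu\leq\eta^2n_0/2,\qquad n_{j-1}\geq j\nu\quad(1\leq j\leq h),\qquad h\nu=(1-\eta)n-O(1).
\label{eqPar}
\end{equation}
Split $[n]$ into $K_0=[n_0]$ and $K_j=[n_j]\setminus[n_{j-1}]$ for $1\leq j\leq h$. Split each $K_j$ with $j\geq1$ into $t$ \emph{groups} of $b$ coordinates.

\begin{mydef}
An index $s$ is \emph{balanced} if $|s_J|\geq(\frac12-\eta)|J|$ holds for $J=K_0$, and for every $J$ which is a union of at least $t_0$ groups of a single $K_j$. The set of balanced indices is $\mathcal B$.
\end{mydef}

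By Hoeffding's inequality, the fraction of unbalanced indices is at most $e^{-2\eta^2n_0}+h2^te^{-2\eta^3bt}$. This tends to $0$ because $\eta^3b\geq1$. Adding the constraints for $K_0,\ldots,K_j$ shows that a balanced index also satisfies the constraint for $J=[n_j]$.

\begin{mydef}
For $1\leq j\leq h$, a \emph{$j$-line} is a set of positions obtained by fixing the coordinates outside $K_j$. We identify it with $(\F^b)^t$. A \emph{face} of the line is obtained by fixing the values of all but $t_0$ groups. A \emph{box} in a face is a product $U_1\times\cdots\times U_{t_0}$ with $U_i\subset\F^b$ and $|U_i|\leq\Delta$. The line \emph{fails} if, on one of its faces, some nonzero word of $\cR_{t_0b}$ is supported in a box and vanishes on $S$. Otherwise the line \emph{passes}.
\end{mydef}

\begin{mylem}
\label{lemLine}
Put $H=2^{(1-5\eta)\nu}$. For large $n$:
\begin{enumerate}
\item[(a)] Whether a line passes can be decided in $O(2^{L\nu})$ operations.
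\item[(b)] If $S$ is $\delta$-random, a given line fails with probability at most $1/(2N)$.
\item[(c)] If $x\in\cC(\mathcal B)$ vanishes on $S$ and is nonzero on a line that passes, then $x$ has at least $2H$ ones on that line.
\end{enumerate}
\end{mylem}
\begin{proof}
(a) There are at most $2^t2^{2^bt}$ choices of a face and a box. For each, the existence of a nonzero word with the prescribed zeros is decided by Gaussian elimination in $O(2^{3\nu})$ operations.

(b) A box has at most $2^{(1-4\eta)t_0b}$ points, so a nonzero word of $\cR_{t_0b}$ supported in it is light. Apply Lemma \ref{lemHit} with $q=\delta$ to each of the at most $2^{t+\nu}$ faces. The line fails with probability at most $2^{t+\nu}\exp(-2^{t_0b/4})$. This is at most $1/(2N)$ for large $n$, since $t_0b$ grows linearly in $n$.

(c) Let $T$ be the support of $x$ on the line, and suppose that $|T|<\Delta^{t-t_0}$. Initially all $t$ groups are free. As long as some free group takes more than $\Delta$ values on $T$, fix that group to the least frequent of these values, and keep only the points of $T$ having that value. Each step leaves $T$ nonempty and divides its size by more than $\Delta$. The procedure therefore stops after fewer than $t-t_0$ steps, and each free group then takes at most $\Delta$ values on $T$.

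Now fix further groups, according to any remaining point of $T$, until exactly $t_0$ are free. On the resulting face, $x$ is nonzero, is supported in a box, and vanishes on $S$. By (F2), this restriction belongs to $\cR_{t_0b}$. So the line fails, which is a contradiction. The weight of $x$ on the line is thus at least
$$\Delta^{t-t_0}\geq2^{(1-4\eta)(1-\eta)\nu-b}=2^{4\eta^2\nu-b}H\geq2H$$
for large $n$.
\end{proof}

Examining all lines would take polynomial time. To reach linear time we examine only a sparse family of them, chosen in advance.

\begin{proof}[Proof of Proposition \ref{propCert}]
Put $q=2^{-\eta^2n_0/2}$ and $\mu=2^{(1/2-2\eta)\nu}$, and note that $\mu\leq H$. For each $1\leq j\leq h$, Lemma \ref{lemHit} and Markov's inequality show that there is a set $P_j\subset\F^{n_{j-1}}$ of size at most $2q2^{n_{j-1}}$ in which every light word of $\cR_{n_{j-1}}$ has at least $2^{(1/2-2\eta)n_{j-1}}$ ones. By \eqref{eqPar}, this number is at least $\mu^j$. We fix these sets once and for all, independently of $S$.

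Call a $j$-line \emph{selected} if its first $n_{j-1}$ coordinates form a point of $P_j$. Call a line \emph{marked} if it is selected and fails. The test accepts $S$ if fewer than $\mu^h$ lines are marked.

\emph{Complexity.} At most $2hqN$ lines are selected. By \eqref{eqPar}, $q2^{L\nu}\leq1$, so Lemma \ref{lemLine}(a) bounds the total cost by $O(N)$.

\emph{Probability of rejection.} If $S$ is rejected, then for some $j$ at least $M=\lceil\mu^h/h\rceil$ of the $j$-lines fail. The $j$-lines are disjoint, so they fail independently. By Lemma \ref{lemLine}(b), the probability of rejection is at most $hN^M(2N)^{-M}=h2^{-M}$. Since $(\frac12-2\eta)(1-\eta)>\frac12-3\eta$, this is at most $2^{-N^{1/2-3\eta}}$ for large $n$.

\emph{Distance.} Let $x\in\cC(\mathcal B)$ vanish on $S$. A \emph{$j$-cube} is a set of positions obtained by fixing the coordinates outside $[n_j]$. We prove the following statement by induction on $j=0,\ldots,h$: if $x$ is nonzero on a $j$-cube $\Gamma$ which contains fewer than $\mu^j$ marked lines, then $x$ has at least $H^j$ ones in $\Gamma$.

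The case $j=0$ is immediate. For $j\geq1$, choose a $(j-1)$-cube $\Gamma'\subset\Gamma$ on which $x$ is nonzero. By (F2), the restriction of $x$ to $\Gamma'$ lies in $\cR_{n_{j-1}}$. If it is not light, its weight exceeds $2^{(1-4\eta)n_{j-1}}\geq H^j$, and we are done.

If it is light, it has at least $\mu^j$ ones in $P_j$. These lie on distinct selected $j$-lines of $\Gamma$, and at least one of these lines passes. By Lemma \ref{lemLine}(c), $x$ has at least $2H$ ones on that line, so it is nonzero on at least $2H$ of the $(j-1)$-cubes of $\Gamma$. These cubes are disjoint, so fewer than $\mu\leq H$ of them contain $\mu^{j-1}$ or more marked lines. The induction hypothesis applies to at least $H$ of them, and gives at least $H^j$ ones in total.

Taking $j=h$ shows that every accepted $S$ satisfies $d_{\mathcal B}(S)\geq H^h$. Since $(1-5\eta)(1-\eta)>1-6\eta$, we have $H^h\geq N^{1-6\eta}$ for large $n$.
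\end{proof}

\subsection{The low complexity scheme}

\begin{proof}[Proof of Theorem \ref{theFast}]
Choose $0<\eta\leq\frac1{20}$ with $\beta<\frac12-6\eta$, and an admissible $\sigma$ with $I(W_\sigma)>R$. Use the code $\cC(\cI)$, where
$$\cI=\big\{s\in\mathcal B:\ Z(W_\sigma^s)\leq2^{-N^{1/2-\eta}}\big\}.$$
By (R2) and Proposition \ref{propCert}, its rate tends to $I(W_\sigma)>R$. Since $W_\sigma$ is degraded from $W$, successive cancellation has error probability at most $N2^{-N^{1/2-\eta}}$ on each of the two channels. In particular, Lemma \ref{lemMargin} applies to $\cC(\cI)$ for large $n$.

Put $D=N^{1-6\eta}$, $\tau=\sigma D/4$ and $\bar\xi=\EE\,\xi_z$. The decoder first runs successive cancellation for $W$, resolving ties and undefined likelihood ratios arbitrarily, and obtains a codeword $\hat x$. It returns $\hat x$ if the following three conditions hold, and erases otherwise:
\begin{enumerate}
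\item The test of Proposition \ref{propCert} accepts $S$.
\item The word $\hat x$ agrees with the received bits on $S$.
\item $\Psi(\hat x)\geq N\bar\xi-\tau$.
\end{enumerate}
Checking them takes $O(N)$ operations, so the total complexity is $O(N\log N)$.

Let $x$ be the transmitted codeword. By \eqref{eqScore} and Hoeffding's inequality, each of the events $\Psi(x)<N\bar\xi-\tau$ and $\Psi(x)>N\bar\xi+\tau$ has probability at most
$$e^{-\tau^2/(2N)}=e^{-\sigma^2N^{1-12\eta}/32}.$$
An erasure requires that $S$ is rejected, or $\hat x\neq x$, or $\Psi(x)<N\bar\xi-\tau$. Therefore
$$\per\leq2^{-N^{1/2-3\eta}}+N2^{-N^{1/2-\eta}}+e^{-\sigma^2N^{1-12\eta}/32}.$$

Suppose that $\hat x=x\oplus c\neq x$ is returned. By the second condition, $c$ vanishes on $S$. Since $c\in\cC(\mathcal B)$, the first condition gives $|c|\geq D$. If we had both $\xi(c)>\frac\sigma4|c|$ and $\Psi(x)\leq N\bar\xi+\tau$, then \eqref{eqScore} would give $\Psi(\hat x)<N\bar\xi-\tau$, contrary to the third condition. One of these two inequalities must fail, so by Lemma \ref{lemMargin},
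$$\pue\leq2e^{-\sigma^2N^{1-6\eta}/256}+e^{-\sigma^2N^{1-12\eta}/32}.$$
As $0<2\beta<1-12\eta$, both bounds of the theorem hold for large $n$.
\end{proof}

\section{Discussion}

For $\delta<R<I(W)$, the square-root bound of \cite{Nasser} has two different explanations. When $\delta=0$ it is imposed by the minimum distance of GP codes. When $\delta>0$ it comes from the restriction to SCE decoders, and tests on the whole block remove it. With general decoders there is no trade-off at the precision of Theorem \ref{theExact}: tolerating any fixed erasure probability below $1$ improves $\log_2\log_2(1/\pue)$ by only $o(\sqrt n)$ over a scheme whose total error probability is already optimal.

Theorem \ref{theFast} is an asymptotic existence result. Its proof needs very large blocklengths, and the sets $P_j$ stored by the decoder come from a probabilistic argument. We do not know whether the coefficient $Q^{-1}(\delta)-Q^{-1}(R)$ can be attained in polynomial time. We have also not determined the rate-dependent trade-off within the narrower class of SCE decoders.

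\end{document}
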